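# Deciding Exact Relational Properties under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic noninterference demands that two initial states that differ in a secret yield the same output distribution under every scheduler. Hiding the secret from the scheduler leads to partially observable Markov decision processes (POMDPs), where maximal reachability probabilities cannot even be approximated. We show that exact equality is nevertheless decidable. For finite POMDPs with rational probabilities and silent steps, it is EXPTIME-complete to decide whether a linear identity between output-trace distributions, or between reachability probabilities, holds under all randomized history-dependent observation-based schedulers. Neither fairness nor termination is assumed. For $k$ schedulers acting synchronously, the problem is $k$-EXPTIME-complete if they are linearly ordered by what they observe, and undecidable for every other partial order. For a single scheduler restricted to finite memory, identities between parity probabilities are EXPTIME-complete as well. The upper bounds come from a computable finite set of finite-memory schedulers that exposes every violated identity.

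## 1 Introduction

A relational property of a Markov decision process (MDP) compares probabilities with one another. Security is a main source of such properties. If the states $s_1$ and $s_2$ differ only in a secret, one wants to know:

> "Do $s_1$ and $s_2$ produce the same distribution of public outputs under every scheduler?"

Gerlach et al. [1, 2] gave algorithms that compare reachability and Büchi probabilities in MDPs. Their schedulers see the whole state, including the secret, and can therefore act independently from the two initial states [1, Lemma 1]. So for $s_1\neq s_2$, the property $\forall\sigma.\ \Pr^\sigma_{s_1}(\Diamond T)=\Pr^\sigma_{s_2}(\Diamond T)$ holds only if neither side depends on the scheduler at all. The usual remedy is to hide information from the scheduler [14, 18], which turns the model into a POMDP. POMDPs, trace equivalence and ω-regular properties are all named as future work in [1].

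The outlook appears poor, since threshold and approximation problems for POMDPs are undecidable [21]. *We show that exact equality under all schedulers is decidable, even between entire distributions of finite and infinite traces, and we determine for which information orders on several schedulers this remains true.*

*Motivating example.* A server outputs one random bit once the scheduler releases it. The actions are *wait* and *go*. A secret determines whether the bit is drawn early (state $s_1$) or late (state $s_2$). Steps are silent unless stated otherwise.

- From $s_1$ the server moves to $x_0$ or $x_1$, each with probability $1/2$. In $x_b$, *wait* loops, and *go* outputs $b$ and leads to a sink $z$.
- From $s_2$ it moves to $y$. There, *wait* loops and *go* leads to $y'$. In $y'$ it loops with probability $1/2$, and otherwise outputs a fair bit and moves to $z$.

A fully informed scheduler can leak the secret by releasing the server only in $y$. Now let the scheduler be blind, and let $g$ be its probability of playing *go* at some point after the first step. From both initial states, each bit is output with probability $g/2$. The server is thus secure against an observer without a clock, although the outputs appear at different times.

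In a *faulty variant*, waiting in $x_1$ times out with probability $1/2$, which outputs $1$ and leads to $z$. Then $1$ is output with probability $1/2$ from $s_1$ and $g/2$ from $s_2$. Every fair scheduler has $g=1$ and misses this leak. A decision procedure must therefore handle both unbounded delays between the two executions and behavior that matters only if it is kept up forever.

*Verifying identities.* We first compute finitely many *tails*: finite-memory schedulers that keep the system silent whenever this is possible. We prove that any scheduler can be cut off and continued by suitable tails, with an arbitrarily small effect on the probability of any given output prefix. An exact identity survives this limit, so only cut-off schedulers matter. Linear algebra over a division ring then bounds the cut-off time (Section 4).

*Computational complexity.* Table 1 lists the results of Section 5. The border of decidability is the one known from non-probabilistic distributed synthesis [17, 24, 25].

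**Table 1.** Universally quantified properties under partial observation, where $\delta>0$. The last two rows follow from known results.

| Property | Schedulers | Complexity |
|---|---|---|
| Trace identity, or $\sum_j q_j\Pr_{s_j}(\Diamond T_j)=q$ | one | EXPTIME-complete (Thm. 2) |
| Same | chain of $k$ | $k$-EXPTIME-complete (Thm. 2) |
| Same | any non-chain | undecidable (Thm. 2) |
| Linear identity between parity probabilities | one, finite memory | EXPTIME-complete (Thm. 3) |
| Same | one | undecidable (Prop. 1) |
| Reachability with $<,\le,\ne,\approx_\delta$ or $\not\approx_\delta$ | one | undecidable (Prop. 1) |

*Summary and contributions.* The main contribution is a finite test set for all linear trace identities under a chain of unrestricted schedulers (Theorem 1). It yields the upper bounds in the classification above and, for one scheduler, decidability of polynomial identities between reachability probabilities (Corollary 1). Section 6 discusses the earlier ideas on which we build.

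## 2 Preliminaries

We write $\varepsilon$ for the empty word, $\sqsubseteq$ for the prefix order, and $\mathit{Distr}(V)$ for the distributions on a finite set $V$. We write $x\approx_\delta y$ if $|x-y|\le\delta$.

**Definition 1.** A *system* with $k$ schedulers consists of a finite state set $S$, a finite output alphabet $\Gamma$, non-empty finite sets $A_i$ of actions and $O_i$ of observations for $1\le i\le k$, and a function
$$\mathbf P\colon S\times A\to \mathit{Distr}\big(O\times(\Gamma\cup\{\varepsilon\})\times S\big),\qquad A=\textstyle\prod_iA_i,\quad O=\prod_iO_i .$$
The probabilities are rational and are listed explicitly.

A *transition* is a tuple $(s,a,o,\gamma,s')$ with $\mathbf P(s,a)(o,\gamma,s')>0$. It is *silent* if $\gamma=\varepsilon$, and otherwise it *emits* $\gamma$. We denote the least probability of a transition by $p_{\min}$. The *trace* $\mathit{tr}\in\Gamma^*\cup\Gamma^\omega$ of an infinite path is the concatenation of its outputs. Outputs and observations may be unrelated. For $k=1$, a system is a POMDP with outputs.

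**Definition 2.** Let $C_i=A_i\times O_i$. A *scheduler* for index $i$ is a function $\sigma_i\colon C_i^*\to\mathit{Distr}(A_i)$. A *profile* is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$.

In every step, the schedulers draw their actions independently, the system takes a transition, and scheduler $i$ appends $(a_i,o_i)$ to its history. This defines a measure $\Pr^\sigma_s$ on paths from $s$. We write $\mathrm{Tr}^\sigma_s$ for the distribution of the trace.

A scheduler is *pure* if it is given by a map $O_i^*\to A_i$. Drawing an action in advance for every local history shows that each profile is a mixture of pure profiles, with a mixture that does not depend on the initial state [20].

A *finite-memory* scheduler has a finite set $\mathit{Mem}$, an initial distribution on it, and for each memory state a distribution over *moves* $(a,F)$ with $F\colon O_i\to\mathit{Mem}$. It draws a move, plays $a$, and on observing $o$ changes its memory to $F(o)$. By Kuhn's theorem [20], this is equivalent to a scheduler as in Definition 2.

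**Definition 3.** An *architecture* is a partial order $\succeq$ on $\{1,\dots,k\}$. A system *respects* it if, whenever $i\succeq j$, some map $O_i\to O_j$ yields $o_j$ from $o_i$ on all transitions. A *chain system* respects $1\succeq2\succeq\dots\succeq k$, by maps $f_i\colon O_i\to O_{i+1}$.

Every POMDP is a chain system.

Let $\mathcal R=\mathbb R\langle\!\langle\Gamma\rangle\!\rangle$ be the ring of formal power series in the non-commuting variables $\Gamma$, with unit $\varepsilon$. We use two known facts.

**Fact 1.** *$\mathcal R$ is a subring of a division ring.*

Indeed, the free group on $\Gamma$ has a total order invariant under multiplication on both sides, and the real series over it with well-ordered support form a division ring (Malcev–Neumann; see [19, 22]). After applying an automorphism that inverts some generators, all letters are positive. The order then extends the subword order, so $\Gamma^*$ is well-ordered by Higman's lemma.

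**Fact 2** ([26]). *Given rational vectors $x,y$ and rational square matrices $(E_\gamma)_{\gamma\in\Gamma}$, one can decide in polynomial time whether $xE_{\gamma_1}\cdots E_{\gamma_n}y=0$ for all words $\gamma_1\cdots\gamma_n$.*

## 3 Problem Statement

> **Problem RelTrace.** Given a system and rational coefficients $(\alpha_s)_{s\in S}$, decide whether
> $$\forall\sigma.\quad\sum_{s\in S}\alpha_s\cdot\mathrm{Tr}^\sigma_s=0. \tag{$\star$}$$

Here $\sigma$ ranges over all profiles, and the equation is between signed measures. Since profiles are mixtures of pure ones, it suffices to consider pure profiles. For the same reason, shared randomness between the schedulers would not change the answer. The problem covers the following properties.

1. *Noninterference:* $\forall\sigma.\ \mathrm{Tr}^\sigma_{s_1}=\mathrm{Tr}^\sigma_{s_2}$. Emitting the value of a public variable initially and whenever it changes gives equivalence up to stuttering.

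2. *Equivalence of probabilistic transducers on infinite inputs.* If $k=1$ and $|O|=1$, the pure schedulers are exactly the infinite input words.

3. *Relational reachability with equality:*
$$\forall\sigma.\ \sum_{j=1}^m q_j\Pr\nolimits^\sigma_{s_j}(\Diamond T_j)=q. \tag{$\dagger$}$$

To reduce $(\dagger)$ to $(\star)$, take $m$ copies of the system with the original observations and with all outputs erased. Add a silent sink $z$ and a state $y$. Let $y$, and the states of $T_j$ in copy $j$, emit a letter $\checkmark$ and move to $z$ under every action. Then $(\dagger)$ is equivalent to
$$\forall\sigma.\ \sum_j q_j\big(\mathrm{Tr}^\sigma_{(s_j,j)}-\mathrm{Tr}^\sigma_z\big)-q\big(\mathrm{Tr}^\sigma_y-\mathrm{Tr}^\sigma_z\big)=0 .$$
The new system has polynomial size and does not depend on the coefficients.

The properties of [1] may also use several independently quantified variables, with one variable in each probability. Such a sum always equals $q$ iff the part belonging to each variable is constant and these constants add up to $q$. Evaluating one fixed memoryless profile gives the candidate constants, so this case reduces to $(\dagger)$.

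## 4 Verifying Trace Identities

Fix a chain system with $k\geq1$ schedulers. We construct the test set in four steps.

### Step 1: Encode trace distributions as power series

Add an index $\bot$ to $S$ and let $d=|S|+1$. The *value* of a profile is the column vector $\mathrm{val}(\sigma)\in\mathcal R^d$ given by
$$\mathrm{val}(\sigma)(s)=\sum_{w\in\Gamma^*}\Pr\nolimits^\sigma_s(w\sqsubseteq \mathit{tr})\cdot w,\qquad \mathrm{val}(\sigma)(\bot)=1 .$$
View $\alpha$ as a row vector with $\alpha_\bot=0$. A finite signed measure on traces is determined by the events $w\sqsubseteq\mathit{tr}$. Hence $\sigma$ satisfies the equation in $(\star)$ iff $\alpha\,\mathrm{val}(\sigma)=0$.

Identify $C=A\times O$ with $\prod_iC_i$. For $c=(a,o)\in C$, define $M_c\in\mathcal R^{d\times d}$ by
$$M_c(s,s')=\sum_{\gamma\in\Gamma\cup\{\varepsilon\}}\mathbf P(s,a)(o,\gamma,s')\cdot\gamma,\qquad M_c(s,\bot)=\sum_{\gamma\in\Gamma,\ s'\in S}\mathbf P(s,a)(o,\gamma,s'),$$
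together with $M_c(\bot,\bot)=1/|O|$ and $M_c(\bot,s')=0$.

For $h=c_1\cdots c_n$, let $M_h=M_{c_1}\cdots M_{c_n}$. Let $h_i\in C_i^n$ be the projection of $h$, and let $\sigma^h$ be the profile in which scheduler $i$ continues from $h_i$. Let $\rho_{\sigma_i}(h_i)$ be the product of the probabilities with which $\sigma_i$ chooses the actions along $h_i$.

**Lemma 1.** *For every profile $\sigma$ and every $n\ge0$,*
$$\mathrm{val}(\sigma)=\sum_{h\in C^n}\Big(\prod_i\rho_{\sigma_i}(h_i)\Big)\,M_h\,\mathrm{val}(\sigma^h). \tag{1}$$

*Proof.* By induction it suffices to treat $n=1$. Condition on the first transition $(s,a,o,\gamma,s')$ and let $c=(a,o)$. If the transition is silent, the conditional series is $\mathrm{val}(\sigma^c)(s')$. Otherwise it is $1+\gamma\cdot\mathrm{val}(\sigma^c)(s')$, and column $\bot$ supplies the summand $1$. In row $\bot$, both sides equal $1$. ∎

### Step 2: Compute the tails

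We use nested sets of states, as in hierarchical games [24]. Let $K_0=S$ and $K_{i+1}=2^{K_i}$. Let $O_{k+1}=\{*\}$, and let $f_k\colon O_k\to O_{k+1}$ be the constant map.

**Definition 4.** Let $0\le i\le k$, $X\in K_i$, $b\in A_{i+1}\times\dots\times A_k$ and $G\colon O_{i+1}\to K_{i+1}$. We define $X\to_bG$ by induction on $i$.

- For $i=0$, it holds if every transition $(X,b,o,\gamma,s')$ is silent and satisfies $s'\in G(o_1)$.
- For $i\ge1$, it holds if there is a *witness* $(a,F)$, with $a\in A_i$ and $F\colon O_i\to K_i$, such that $F(o)\in G(f_i(o))$ for all $o\in O_i$ and $Y\to_{(a,b)}F$ for all $Y\in X$.

Intuitively, $X$ describes what scheduler $i$ considers possible, and $b$ lists the actions of the less informed schedulers. The relation says that schedulers $1,\dots,i$ can make the next step silent and stay within what $G$ allows.

For $i=k$, the tuple $b$ is empty and $G$ is a set $W\subseteq K_k$. The operator $\mathrm{Pre}(W)=\{X\in K_k\mid X\to W\}$ is monotone. With $N=|K_k|$, its greatest fixed point is
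$$\mathit{Quiet}=\mathrm{Pre}^N(K_k).$$
An *$i$-thread* is a tuple $(X_i,\dots,X_k)$ with $X_i\in X_{i+1}\in\dots\in X_k\in\mathit{Quiet}$. Fix one witness for each valid instance of $\to$ that is used below.

**Definition 5 (Tails).** For $1\le i\le k$, the family $\mathcal T_i$ contains one pure finite-memory scheduler $t_i[X_i,\dots,X_k]$ for each $i$-thread. Its memory is an $i$-thread, initially the given one. In each step it proceeds as follows.

1. It takes the witness $(a_k,F_k)$ of $X_k\to\mathit{Quiet}$.
2. For $j=k-1,\dots,i$, it takes the witness $(a_j,F_j)$ of $X_j\to_{(a_{j+1},\dots,a_k)}F_{j+1}$. This instance is valid because $X_j\in X_{j+1}$.
3. It plays $a_i$. From its observation $o_i$ it derives $o_{i+1},\dots,o_k$ and changes its memory to $(F_i(o_i),\dots,F_k(o_k))$.

By Definition 4, the new memory is again an $i$-thread.

**Lemma 2.** *If $(s,X_1,\dots,X_k)$ is a $0$-thread, then the profile $(t_i[X_i,\dots,X_k])_i$ never emits a letter from $s$.*

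*Proof.* The schedulers compute the same witnesses on the levels that they share. Since $s\in X_1$, we have $s\to_{(a_1,\dots,a_k)}F_1$. Thus the step is silent and leads to some $s'\in F_1(o_1)$. The new state and memories again come from a single $0$-thread, and the claim follows by induction. ∎

**Example 1.** In the faulty server, $\mathit{Quiet}$ consists of the subsets of $\{s_2,x_0,y,z\}$. The tail of this set waits forever, which exposes the leak.

### Step 3: Replace the infinite future by tails

An *$n$-scheduler* for index $i$ behaves arbitrarily for $n$ steps. It then continues as a tail $t(h)\in\mathcal T_i$ that depends on its history $h\in C_i^n$. An *$n$-profile* consists of $n$-schedulers.

**Lemma 3 (Density).** *For every pure profile $\sigma$ there are $n$-profiles $\sigma[n]$, $n\in\mathbb N$, such that $\mathrm{val}(\sigma[n])\to\mathrm{val}(\sigma)$ in every coefficient.*

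*Proof.* Extend the maps $f_i$ to words. A word $u\in O_1^*$ determines the observations of all schedulers, and hence a residual profile $\sigma^u$. For $r\ge0$ and $1\le i\le k$, define
$$X_1^r(u)=\{s\mid\text{from $s$, the profile $\sigma^u$ surely emits nothing for $r$ steps}\},$$
$$X_{i+1}^r(v)=\{X_i^r(u)\mid u\in O_i^*,\ f_i(u)=v\}\qquad\text{for } v\in O_{i+1}^* .$$

*Claim.* Let $1\le i\le k$ and $u\in O_i^*$. Let $b$ list the actions of $\sigma_{i+1},\dots,\sigma_k$ after the images of $u$, and let $G(o')=X^r_{i+1}(f_i(u)\,o')$. Then $X_i^{r+1}(u)\to_bG$.

We use induction on $i$, with the witness $a=\sigma_i(u)$ and $F(o)=X_i^r(uo)$. The condition $F(o)\in G(f_i(o))$ holds by definition. Let $Y\in X_i^{r+1}(u)$.

- If $i=1$, then $Y$ is a state from which $\sigma^u$ is silent for $r+1$ steps. Each transition from $Y$ under $(a,b)$ is therefore silent and leads into $X_1^r(uo_1)$.
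- If $i>1$, then $Y=X_{i-1}^{r+1}(u')$ for some $u'$ with $f_{i-1}(u')=u$, and the induction hypothesis applies to $u'$.

In both cases $Y\to_{(a,b)}F$, which proves the claim.

The case $i=k$, monotonicity of $\mathrm{Pre}$ and induction on $r$ give $X_k^r(u)\in\mathrm{Pre}^r(K_k)$ for all $u\in O_k^*$. In particular, $X_k^N(u)\in\mathit{Quiet}$. So for every $u_i\in O_i^*$, with images $u_{i+1},\dots,u_k$, the tuple
$$\big(X_i^N(u_i),\dots,X_k^N(u_k)\big)$$
is an $i$-thread. This also shows $\mathcal T_i\ne\emptyset$. In $\sigma[n]$, scheduler $i$ follows $\sigma_i$ for $n$ steps. Having observed $u_i$, it then switches to the tail of this thread.

Fix $s\in S$ and $w\in\Gamma^*$, and consider the following events.

- $E_n$: fewer than $|w|$ letters are emitted in the first $n$ steps.
- $L_n$: $E_n$ holds and some letter is emitted after step $n$.
- $U_n$: $E_n$ holds and the state after $n$ steps is not in $X_1^N(u_1)$, where $u_1$ is what scheduler $1$ has observed.

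The profiles $\sigma$ and $\sigma[n]$ agree for $n$ steps. Outside $E_n$, these steps decide whether $w\sqsubseteq\mathit{tr}$. Inside $E_n$, the event $w\sqsubseteq\mathit{tr}$ implies $L_n$. Hence
$$\big|\Pr\nolimits_s^\sigma(w\sqsubseteq\mathit{tr})-\Pr\nolimits_s^{\sigma[n]}(w\sqsubseteq\mathit{tr})\big|\le\max\big\{\Pr\nolimits_s^\sigma(L_n),\ \Pr\nolimits_s^{\sigma[n]}(L_n)\big\}.$$

Lemma 2 gives $\Pr_s^{\sigma[n]}(L_n)\le\Pr_s^{\sigma[n]}(U_n)=\Pr_s^\sigma(U_n)$. After any path of length $n$ in $U_n$, the pure profile $\sigma$ emits within $N$ further steps with probability at least $p_{\min}^N$. Therefore $\Pr_s^\sigma(U_n)\le p_{\min}^{-N}\Pr_s^\sigma(L_n)$.

Finally, the events $L_n$ decrease. Their intersection is empty, since a path in it would emit infinitely often but fewer than $|w|$ times. Thus $\Pr_s^\sigma(L_n)\to0$, and both terms of the maximum vanish in the limit. ∎

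Lemma 3 gives no rate of convergence. None is needed, because the next step handles all $n$ at once.

### Step 4: Bound the horizon

For each $i$, fix a default action $a^\circ\in A_i$ and a default tail $t^\circ\in\mathcal T_i$.

**Definition 6 (Test set).** Let $h=(a_1,o_1)\cdots(a_n,o_n)\in C_i^n$ and $t\in\mathcal T_i$. The *simple* $n$-scheduler $\langle h,t\rangle$ acts as follows. In step $j\le n$, it plays $a_j$ if its history is a prefix of $h$, and $a^\circ$ otherwise. After $n$ steps, it continues as $t$ if its history is $h$, and as $t^\circ$ otherwise. The set $\mathit{Test}$ consists of all $n$-profiles of simple schedulers with $n<(k+1)d$.

**Lemma 4 (Horizon).** *If $\alpha\,\mathrm{val}(\sigma)=0$ for all $\sigma\in\mathit{Test}$, then the same holds for all $n$-profiles and all $n$.*

*Proof.* *Multilinearity.* The *plan* of an $n$-scheduler $\sigma_i$ is
$$\sum_{h\in C_i^n}\rho_{\sigma_i}(h)\;e_h\otimes e_{t(h)}\ \in\ (\mathbb R^{C_i})^{\otimes n}\otimes\mathbb R^{\mathcal T_i},$$
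where $e$ denotes unit vectors and $e_{c_1\cdots c_n}=e_{c_1}\otimes\dots\otimes e_{c_n}$. By (1), $\alpha\,\mathrm{val}(\sigma)$ is the value, at the $k$ plans, of the $\mathbb R$-multilinear map
$$\Psi_n(x_1,\dots,x_k)=\sum_{h\in C^n}\ \sum_{t\in\prod_i\mathcal T_i}\Big(\prod_ix_i(h_i,t_i)\Big)\,\alpha M_h\,\mathrm{val}(t).$$

*Probes.* Fix $i$. For $a\in A_i$, let $p_a=\sum_{o\in O_i}e_{(a,o)}$, and let $p=p_{a^\circ}$. The *probes* of length $n$ are the following tensors:

- (I) $p^{\otimes n}\otimes e_{t^\circ}$;
- (II) $e_h\otimes(p_a-p)\otimes p^{\otimes(n-|h|-1)}\otimes e_{t^\circ}$, for $|h|<n$ and $a\in A_i$;
- (III) $e_h\otimes(e_t-e_{t^\circ})$, for $|h|=n$ and $t\in\mathcal T_i$.

Telescoping over the tensors $\sum_{|h|=j}\rho_{\sigma_i}(h)\,e_h\otimes p^{\otimes(n-j)}\otimes e_{t^\circ}$, for $j=0,\dots,n$, shows that the plan of $\sigma_i$ equals
$$\mathrm{(I)}+\sum_{|h|<n}\ \sum_a\rho_{\sigma_i}(h)\,\sigma_i(h)(a)\,\mathrm{(II)}_{h,a}+\sum_{|h|=n}\rho_{\sigma_i}(h)\,\mathrm{(III)}_{h,t(h)} . \tag{2}$$
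It therefore suffices to show that $\Psi_n$ vanishes on all tuples of probes.

Conversely, (2) shows that each probe is the plan of a simple scheduler or a difference of two such plans. For (I), use the defaults throughout. For (III), compare $\langle h,t\rangle$ with $\langle h,t^\circ\rangle$. For (II), compare the two schedulers that follow $h$, then play $a$ or $a^\circ$ respectively, and use the defaults everywhere else. By hypothesis and multilinearity, $\Psi_n$ thus vanishes on all tuples of probes with $n<(k+1)d$.

*Shortening.* Suppose that $\Psi_n(x_1,\dots,x_k)\neq0$ for some probes, with $n$ minimal. Then $n\ge(k+1)d$. Each probe is an elementary tensor $x_i=x_{i,1}\otimes\dots\otimes x_{i,n}\otimes y_i$. Hence
$$\Psi_n(x_1,\dots,x_k)=\alpha B_1\cdots B_n\,\eta,$$
where $B_j=\sum_{c\in C}\big(\prod_ix_{i,j}(c_i)\big)M_c$ and $\eta=\sum_t\big(\prod_iy_i(t_i)\big)\mathrm{val}(t)$.

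Call a position $j\le n$ *special* if some probe of type (II) has its factor $p_a-p$ there. There are at most $k$ special positions, so there are $d$ consecutive non-special positions $l+1,\dots,l+d$.

Consider the $d+1$ row vectors $v_j=\alpha B_1\cdots B_{l+j}$ for $0\le j\le d$. They are left-linearly dependent over the division ring of Fact 1. So some $v_j$ is a left linear combination of $v_0,\dots,v_{j-1}$. Multiplying on the right by $B_{l+j+1}\cdots B_n\eta$, we find $j'<j$ with
$$v_{j'}\,B_{l+j+1}\cdots B_n\,\eta\neq0 .$$
This is the value of $\Psi$ after deleting positions $l+j'+1,\dots,l+j$ from all $k$ probes. Deleting non-special positions turns probes into probes, which contradicts the minimality of $n$. ∎

**Example 2.** Lemma 4 holds for any finite families of tails, but the choice made in Step 2 is essential. If the only tail were "always play *go*", the faulty server would pass the tests for every $n$.

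### Overall algorithm

The algorithm computes $\mathit{Quiet}$ and the tails, enumerates $\mathit{Test}$, and checks the identity on each induced finite Markov chain.

**Theorem 1 (Correctness and time complexity).** *Fix $k\geq1$. For a chain system with $k$ schedulers, $\mathit{Test}$ is a finite set of deterministic finite-memory profiles, computable in $k$-fold exponential time. For every $\alpha$, property $(\star)$ holds iff its equation holds for all $\sigma\in\mathit{Test}$. RelTrace for these systems is in $k$-EXPTIME.*

*Proof.* Suppose that the equation holds on $\mathit{Test}$. It then holds for all $n$-profiles by Lemma 4, for all pure profiles by Lemma 3, and for all profiles by taking mixtures. The converse is trivial.

The instances of $\to$ below level $k$, and the candidate witnesses on all levels, number at most $|K_k|^{\mathrm{poly}}$. At level $k$, we only evaluate the $N$ iterates of $\mathrm{Pre}$. The tails are therefore computable in $k$-fold exponential time. Moreover,
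$$|\mathit{Test}|\le(k+1)d\cdot|C|^{(k+1)d}\cdot\prod_i|\mathcal T_i|.$$

Each test profile induces a Markov chain of at most $k$-fold exponential size. In this chain, let $E_\gamma(x,y)$ be the probability that the first emitting transition from $x$ exists, emits $\gamma$ and leads to $y$. These are reachability probabilities, computable in time polynomial in the chain. The trace from $x$ begins with $\gamma_1\cdots\gamma_n$ with probability $(E_{\gamma_1}\cdots E_{\gamma_n}\mathbf 1)(x)$. Fact 2 thus decides the equation for this profile. ∎

Since $\mathit{Test}$ does not depend on $\alpha$, we can also handle nonlinear properties, such as independence of two reachability events.

**Corollary 1.** *Given a POMDP, states $s_1,\dots,s_m$ and targets $T_1,\dots,T_m$, let*
$$V=\big\{(\Pr\nolimits^\sigma_{s_j}(\Diamond T_j))_{j\le m}\ \big|\ \sigma\text{ a scheduler}\big\}.$$
*The affine hull of $V$ is computable in exponential time. It is decidable whether a positive Boolean combination of polynomial equations with rational coefficients holds on all of $V$.*

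*Proof.* Apply Theorem 1 to the system built for $(\dagger)$. The test schedulers yield finitely many rational points of $V$. Every rational affine equation that holds at these points holds on $V$, so they span the affine hull.

The set $V$ is convex, because an initial random choice between two schedulers is again a scheduler [20]. It therefore has non-empty interior in its affine hull. So a polynomial vanishes on $V$ iff it vanishes on the hull, which is checked by substituting a parametrization. Products and sums of squares turn a positive Boolean combination into a single equation. ∎

## 5 Complexity of Relational Identities

### 5.1 General Schedulers

**Theorem 2.** *Fix an architecture on $k\ge1$ schedulers, and consider the systems that respect it.*

*(a) If the order is total, RelTrace is $k$-EXPTIME-complete.*

*(b) Otherwise, RelTrace is undecidable.*

*The same holds for property $(\dagger)$.*

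The lower bounds adapt constructions for multi-player games [24, 25]. Call a pure profile *safe* from $s$ if no path from $s$ under this profile emits a letter.

**Lemma 5.** *For each architecture, non-existence of a safe profile reduces in polynomial time to a property $\forall\sigma.\ \Pr^\sigma_s(\Diamond\{t\})=1$.*

*Proof.* Redirect all emitting transitions to a new absorbing state $t$. In the other states, halve all probabilities and add a *reset* of probability $1/2$. The reset leads to $s$ and gives all schedulers a special observation. This respects the architecture.

If a safe profile exists, restarting it after each reset avoids $t$. Otherwise, König's lemma gives a number $n$ such that, in the original system, every pure profile emits within $n$ steps on some path from $s$. Now take a pure profile of the new system. At the start and after each reset, its continuation is again pure. So, conditioned on any past, it reaches $t$ before the next reset with probability at least $(p_{\min}/2)^n$. Hence $t$ is reached almost surely under all pure profiles, and thus under all profiles. ∎

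For part (a), the better informed schedulers will measure long distances. A *clock* of period $\ell$ with $j$ schedulers is a chain system with an initial state and a set of *ringing* transitions, such that:

- a safe profile exists, and
- under every safe profile and on every path, exactly the steps $\ell,2\ell,\dots$ ring.

For $j=0$, a cycle of $\ell$ states is a clock.

*Proof (of Theorem 2).* The upper bound is Theorem 1. By Lemma 5 and Section 3, it remains to prove the lower bounds for the existence of safe profiles. Note that $k$-EXPTIME is closed under complement.

*(a) Adding a scheduler.* Take a clock of period $\ell$ with $j$ schedulers. Add a scheduler $j+1$ that observes only a fresh fair coin in each step. All other schedulers see this coin too. Let $y_n$ consist of the new scheduler's action and the coin in step $n$. Let a deterministic finite automaton read $y_1y_2\cdots$, and let $r_n$ be its state after $n$ letters. Given a set $I$ of automaton states and a binary relation $R$ on them, we enforce
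$$r_\ell\in I\qquad\text{and}\qquad(r_n,r_{n+\ell})\in R\ \text{ for all }n\ge1. \tag{3}$$

The new system runs the automaton. At the end of each step $n$, unless it has already done so, it starts the clock with probability $1/2$. It then stores $r_n$ and announces the start to schedulers $1,\dots,j$ only. From then on, these schedulers operate the clock, whose outputs are outputs of the system. At the first ring, the system checks that the stored and the new automaton state are related by $R$. If $n=1$, it also checks that the automaton state just before the ringing step is in $I$. A failed check emits a letter.

This is a chain system of polynomial size. Consider a safe profile, and fix the coins and a start time $n$. The first $j$ schedulers then form a safe profile of the clock, so the first ring occurs in step $n+\ell$. The sequence $y$ does not depend on $n$. Hence (3) holds for all coin sequences. Conversely, a pure scheduler $j+1$ that guarantees (3) combines with a safe profile of the clock into a safe profile.

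*Longer clocks.* Let the new scheduler write bits, each marked or unmarked. A position has a *carry* if all earlier bits after the previous mark are $1$, where the start of the word counts as a mark. Let $I$ require that the first $\ell$ bits are $0$ and that exactly the last of them is marked. Let $R$ require that marks repeat after $\ell$ steps, and that a bit is flipped after $\ell$ steps iff it has a carry. An automaton of constant size tracks the necessary information.

Then (3) forces the blocks of length $\ell$ to count modulo $2^\ell$. Ringing at the end of each all-ones block gives a clock of period $\ell\,2^\ell$ with $j+1$ schedulers. Starting from a cycle of polynomial length, we obtain a polynomial-size clock with $k-1$ schedulers and $(k-1)$-fold exponential period $\ell$.

*Simulating a machine.* Every language in $k$-EXPTIME is accepted by an alternating Turing machine in $(k-1)$-fold exponential space [11], where $0$-fold exponential means polynomial. We may assume that the machine branches binarily and halts on all branches. We let halting configurations repeat forever.

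Scheduler $k$ writes configurations as blocks of length $\ell$, each ending in a separator. The head cell carries the control state and a bit that selects the transition. In existential states, the scheduler chooses this bit. In universal states, it is the coin of that step. The automaton stores the last three symbols and recognizes the initial configuration, padded with blanks; it has polynomial size.

The set $I$ requires the first block to be the initial configuration. The relation $R$ forbids rejecting states. It also requires each cell, apart from its selection bit, to follow from the three neighboring cells one block earlier. A safe profile exists iff the machine accepts.

*(b)* It is undecidable whether a finite set of tiles, with horizontal and vertical compatibility relations, tiles $\mathbb N^2$ [7]. Let $i$ and $j$ be incomparable schedulers. The system generates two streams
$$0^x1^y\#^\omega\quad\text{and}\quad0^{x'}1^{y'}\#^\omega,\qquad (x',y')\in\{(x,y),\,(x+1,y),\,(x,y+1)\},$$
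one pair of letters per step. Finitely many states suffice to give each such pair positive probability and to remember which of the three cases was chosen.

Scheduler $l$ sees the first stream iff $l\succeq i$, and the second iff $l\succeq j$. This respects the architecture, and $i$ and $j$ each see only their own stream. The action of each of these two in the step after its first $\#$ is read as a tile. All other actions are ignored. The system emits a letter unless the two tiles are equal, horizontally compatible or vertically compatible, according to the case.

Pure schedulers for $i$ and $j$ define two maps from $\mathbb N^2$ to tiles, and every pair of maps arises in this way. The profile is safe iff the two maps coincide and form a tiling. ∎

Known results show that Theorem 1 extends neither to the other comparison operators of [1] nor to Büchi objectives.

**Proposition 1.** *The following are undecidable already for $k=1$ and $|O|=1$:*

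*(a) property $(\dagger)$ with $=$ replaced by any one of $<$, $\le$, $\neq$, $\approx_\delta$ or $\not\approx_\delta$, for a fixed rational $\delta>0$;*

*(b) $\forall\sigma.\ \Pr^\sigma_s(\Box\Diamond T)=0$.*

*Proof.* (a) It is undecidable to distinguish probabilistic finite automata that accept some word with probability at least $3/4$ from those that accept every word with probability at most $1/4$ [21]. Add an action *stop* that leads to $T$ from accepting states and to a sink otherwise. Then $x=\Pr_s^\sigma(\Diamond T)$ takes all values in $[0,3/4]$ in the first case, and is at most $1/4$ in the second. Let $c>4\delta$ be rational. Each of $x<1/2$, $x\le1/2$, $x\ne1/2$, $2\delta x\approx_\delta0$ and $cx\not\approx_\delta c/2$ holds for all schedulers exactly in the second case.

(b) This is the emptiness problem for probabilistic Büchi automata with positive acceptance probability, which is undecidable [5]. ∎

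So it is decidable whether two states agree on *all* measurable sets of traces, but undecidable whether they agree on *one* given ω-regular set.

### 5.2 Finite-Memory Schedulers

The obstacle in Proposition 1(b) disappears if the scheduler has finite memory, even with no bound on its size. Let $k=1$ and fix priorities $\mathrm{pr}\colon S\to\mathbb N$. Let $\Phi$ be the event that the least priority seen infinitely often is even.

**Theorem 3.** *Given a POMDP with priorities and rational coefficients $\alpha$, it is EXPTIME-complete to decide whether $\sum_s\alpha_s\Pr^\sigma_s(\Phi)=0$ for all finite-memory schedulers $\sigma$.*

Different parity objectives are handled by disjoint copies of the POMDP. Constants are handled by an absorbing state of even priority.

*Proof.* Hardness follows from Theorem 2(a) for $(\dagger)$, since finite-memory counterexamples suffice there by Theorem 1.

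For the upper bound, redefine $\mathrm{val}(\sigma)(s)=\Pr^\sigma_s(\Phi)$ and $M_{(a,o)}(s,s')=\sum_\gamma\mathbf P(s,a)(o,\gamma,s')$, dropping the index $\bot$. Equation (1) still holds, because $\Phi$ is prefix-independent. So Lemma 4 holds for any finite family of tails. We construct new tails and reprove density.

*Tails.* A *coloring* is a partial map $\theta$ from $S$ to $\mathrm{pr}(S)$ with $\theta(s)\le\mathrm{pr}(s)$ wherever it is defined. Let $\Theta$ be a set of colorings. A *$\Theta$-move* at $\theta$ is a pair $(a,F)$, with $F\colon O\to\Theta$, such that $F(o)(s')=\theta(s)$ for all transitions $(s,a,o,\gamma,s')$ with $s\in\mathrm{dom}\,\theta$. Such moves define a graph with edges from $(s,\theta)$ to $(s',F(o))$.

Call $\theta\in\Theta$ *viable* in $\Theta$ if it has a $\Theta$-move and, for each $s\in\mathrm{dom}\,\theta$, some $(s',\theta')$ with $\mathrm{pr}(s')=\theta(s)$ is reachable from $(s,\theta)$. Viability is monotone in $\Theta$. Starting from all colorings and repeatedly deleting non-viable ones therefore yields the largest set $\Theta^*$ whose members are all viable. This takes exponential time.

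For $\theta\in\Theta^*$, the tail $t_\theta$ has memory $\Theta^*$, starts in $\theta$, and picks $\Theta^*$-moves uniformly at random. From $s\in\mathrm{dom}\,\theta$, the induced finite Markov chain never sees a priority below $\theta(s)$, and priority $\theta(s)$ always remains reachable. So the least priority seen infinitely often is almost surely $\theta(s)$.

*Density.* Let $\sigma$ have finite memory, and consider its Markov chain on $S\times\mathit{Mem}$. If $(s,m)$ lies in a bottom strongly connected component, let $\theta_m(s)$ be the least priority in that component. Otherwise, leave $\theta_m(s)$ undefined. Put $\Theta=\{\theta_m\mid m\in\mathit{Mem}\}$.

Every move $(a,F)$ that $\sigma$ may draw at $m$ yields the $\Theta$-move $(a,\ o\mapsto\theta_{F(o)})$ at $\theta_m$. Paths within bottom components thus map to paths of the graph. Hence every $\theta_m$ is viable in $\Theta$, and $\Theta\subseteq\Theta^*$.

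Let $\sigma[n]$ follow $\sigma$ for $n$ steps and then switch to $t_{\theta_m}$, where $m$ is the current memory. If a bottom component has been reached by then, the switch preserves the conditional probability of $\Phi$. This happens with probability tending to $1$, so $\mathrm{val}(\sigma[n])\to\mathrm{val}(\sigma)$. Drawing the random choices of the first $n$ steps in advance shows that $\sigma[n]$ is a mixture of $n$-schedulers.

By Lemma 4, the identity therefore holds for all finite-memory schedulers if it holds on the test set for these tails. The converse holds because the test schedulers have finite memory. There are exponentially many of them, and each is evaluated exactly on a Markov chain of exponential size. ∎

## 6 Related Work

*Relational properties and hyperlogics.* Our starting point is [1]. Its extension [2] adds Büchi objectives and conjunctions, still for fully informed schedulers. Model checking the logics HyperPCTL and PHL on MDPs is undecidable [3, 15]. Carelli and Finkbeiner [10] decide a linear fragment of their logic, which includes noninterference, on Markov chains. There, scheduling is resolved by a given stochastic process. Trace refinement of labelled MDPs, which alternates scheduler quantifiers, is undecidable [16].

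*Security under restricted schedulers.* Hiding information from schedulers was advocated in [4, 14, 18], and [4] gives a proof method based on automorphisms. Ngo et al. [23] check observational determinism for a given scheduler.

The closest decision procedure we know is that of Bauer et al. [6], who reduce indistinguishability of POMDPs to equivalence of probabilistic automata. There, the observer sees the scheduler's own observations, step by step, so each violation has a finite horizon. Our traces are separate from the observations and may stall forever. The faulty server shows that violations can then depend on infinite behavior. To our knowledge, decidability of $(\star)$ and $(\dagger)$ over all observation-based schedulers had not been established, even for $k=1$.

*Techniques.* Using a division ring to shorten witnesses is due to Harju and Karhumäki [19]; see also [28]. The plans in Lemma 4 are the realization plans of game theory [27]. Step 2 is a form of the knowledge construction for hierarchical games [9, 24]. The ideas behind our lower bounds go back to [24, 25], and for $k=1$ hardness also follows from [13]. The colorings in Theorem 3 adapt the merging of memory states by recurrent classes from [12].

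Bertrand et al. [8] study the approximation of infimum reachability probabilities in POMDPs, which is close in spirit to Lemma 3. That lemma differs in approximating the trace distribution of every pure profile, rather than one optimal value. This is what allows coefficients of both signs and turns an approximation into an exact decision procedure.

## 7 Conclusion

Exact linear identities between trace distributions can be verified against all schedulers under partial observation, provided that the schedulers form a chain. One finite test set serves for all such identities. Each scheduler in the chain costs exactly one exponential, and every other architecture is undecidable.

We have not implemented the procedure; a practical version would need a symbolic representation of $\mathit{Quiet}$. Natural next questions are whether Theorem 3 extends to chains, and what happens for schedulers that cannot count steps.
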